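# A Constant-Factor Guarantee for Greedy Adaptive Testing under the Rasch Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computerized adaptive tests usually select items by looking one step ahead, and the optimality theory for such rules in item response analysis is largely asymptotic. We analyze the rule that selects the item with the smallest one-step linear minimum mean-squared error (L-MMSE). Under the Rasch model, it needs at most $Cn/\varepsilon$ items to come within a factor $1+\varepsilon$ of the error of the best adaptive test with $n$ items. The constant $C$ does not depend on the item bank, the test length, or the signal-to-noise ratio. We also characterize the optimal error, up to universal constants, by an explicit integral that can be evaluated before any response is collected. For models with $N$ latent factors, we bound the length ratio for the generalized variance by $O(N\log N)$, which is tight up to the logarithm. For probit items, we compare the entire error covariance matrices.

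## 1. Introduction

This paper shows that greedy item selection in computerized adaptive testing (CAT) is optimal up to a constant factor in test length, for every item bank. In the probit form of the Rasch model (Rasch, 1960), a user with ability $a$ answers an item with difficulty $d_i$ correctly with probability

$$P(Y_i=1\mid a)=\Phi(a-d_i),\tag{1}$$

where $\Phi$ is the standard normal distribution function. An adaptive test draws items from a finite bank, each at most once, using the earlier responses. The test with the smallest mean-squared error (MSE) solves a dynamic program with exponentially many states. Practical systems therefore look only one step ahead.

Lan, Chiang and Studer (2018) computed the exact MSE of the L-MMSE estimator under (1). One of their motivations was the early phase of CAT, where Fisher information describes the uncertainty poorly and can lead to bad item choices. Their analysis concerns a fixed set of items and bounds the optimal error from above. It leaves two questions: how many items does the best adaptive test need, and does item selection by the L-MMSE error come close to it?

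The second question is of current interest, as concern about one-step rules has led to item selection by reinforcement learning (Li et al., 2025). Asymptotic analysis does not answer it. A finite bank can have gaps, it runs out of suitable items, and the MSE can be dominated by a few users with extreme abilities.

### 1.1. Contributions

We answer both questions up to universal constants. The main step is a converse to the L-MMSE upper bound: if no *single* item allows a *linear* estimator to reduce the error much, then no short adaptive test allows any estimator to do so. We derive it from a correlation inequality for log-concave densities.

This converse has three consequences. First, greedy selection is within a constant factor of the optimal test length. Second, the optimal MSE has an explicit, data-independent characterization. Third, the guarantee extends to latent factor models, with a length ratio that does not grow with the test length. In contrast, we show that selection by maximum Fisher information has an unbounded length ratio already under (1).

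## 2. Rasch Model and Adaptive Testing

We use a general model that contains (1). The unknown vector $\mathbf x\in\mathbb R^N$ has a log-concave prior density. The responses $Y_1,\dots,Y_Q\in\{-1,+1\}$ are independent given $\mathbf x$, and

$$P(Y_i=1\mid\mathbf x)=F_i(\mathbf w_i^T\mathbf x),\qquad \mathbf w_i\ne\mathbf 0.\tag{2}$$

Each $F_i:\mathbb R\to(0,1)$ is *admissible*: it is nondecreasing, and both $F_i$ and $1-F_i$ are log-concave. This covers probit and logit items with arbitrary difficulties, discriminations, and loadings.

A *history* $h$ is a set of items together with their responses. Its posterior density $\mu_h$ is log-concave. We write $\Sigma_h$ for the posterior covariance and

$$v(h)=\det(\Sigma_h)^{1/N}$$

for the generalized variance. An *$n$-item test* adaptively selects at most $n\ge1$ distinct items, and $O$ denotes its final history. Randomized tests are mixtures of deterministic ones, so we consider only the latter. The matrix $\mathbb E\Sigma_O$ is the error covariance of the posterior mean (PM) estimator. Our benchmark is

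$$V_n^*=\min_{n\text{-item tests}}\mathbb E\,v(O).$$

For $N=1$, this is the smallest MSE of any $n$-item test combined with any estimator.

### 2.1. Rules for Item Selection

Let $\mathbf e_i=\operatorname{Cov}(\mathbf x,Y_i\mid h)$. The L-MMSE estimate of $\mathbf x$ from one further response $Y_i$ has error covariance $\Sigma_h-\mathbf e_i\mathbf e_i^T/\operatorname{Var}(Y_i\mid h)$. Its determinant is $(1-g_i(h))\det\Sigma_h$, where

$$g_i(h)=\frac{\mathbf e_i^T\Sigma_h^{-1}\mathbf e_i}{\operatorname{Var}(Y_i\mid h)}$$

is the *gain* of item $i$. All moments refer to the exact posterior.

The *greedy rule* selects an unused item with the largest gain, breaking ties in a fixed order. We denote this gain by $g(h)$. If no item is left, then $g(h)=0$ and the history stays fixed. Let $h_t$ be the history after $t$ greedy steps, and let $V_t=\mathbb E\,v(h_t)$.

Every function of one binary response is affine, so the one-step L-MMSE and PM estimators coincide. Since $\det^{1/N}$ is concave,

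$$\mathbb E[v(h_{t+1})\mid h_t]\le v(h_t)\,(1-g(h_t))^{1/N}.\tag{3}$$

The rule is classical. For $N=1$, it is the minimum expected posterior variance criterion (Owen, 1975; van der Linden, 1998). For $N>1$, it is an exact-moment version of the determinant criterion of Segall (1996). The usual alternative maximizes the Fisher information at the current estimate (Lord, 1980).

### 2.2. Existing Performance Guarantees

Asymptotic results for adaptive tests and related designs are due to Chang and Ying (2009), Paninski (2005), and Kipnis and Duchi (2017). Lee and Li (2026) treat multidimensional CAT. Chang and Ying (1996) pointed out the weakness of Fisher information early in a test.

Finite-length comparisons with the best policy come from active learning. The ratios of Dasgupta (2004) and Golovin et al. (2010) grow with the logarithm of an inverse smallest prior probability. The guarantee of Chen et al. (2015) depends on a noise parameter and on the number of hypotheses. Mussmann (2026) bounds the greedy risk ratio for Gaussian linear regression in terms of leverage scores.

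The closest result we know is by Zhou, Price and Nguyen (2025), for minimax logistic regression with repeatable queries. If the optimal algorithm needs $n$ labels, theirs needs $N^2\operatorname{poly}(n)$, up to polylogarithmic factors in the accuracy and the parameter range. Our setting is Bayesian, and our bounds are linear in $n$.

Like these works, we argue that a good policy implies the existence of an informative single item. The usual form of this argument yields a gain of order $1/n$, and it loses a factor that grows with the target accuracy. We avoid this loss by showing that the gain is much larger when the greedy rule is far behind.

## 3. Main Results

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. The following theorem is our main result; it is proved in Appendix A.

**Theorem 1.** *For every log-concave prior, every bank of admissible items, every $n\ge1$, and every $\varepsilon\in(0,1]$,*

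$$V_t\le(1+\varepsilon)V_n^*\qquad\text{whenever}\qquad t\ge CN\Big(\log N+\frac1\varepsilon\Big)n.$$

**Remark 1.** The rule knows neither $n$ nor $\varepsilon$. The guarantee is multiplicative, so it remains informative when $V_n^*$ is exponentially small in $n$, as can happen at high signal-to-noise ratio (SNR).

Theorem 1 rests on the following converse, proved in Appendix B.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Suppose that $g(h)\le g\le c_0$, and put $K=N\log(1+ng/N)$. Let $h'$ be obtained from $h$ by adaptively adding at most $n$ items. Then*

$$\mathbb E\big[\lambda_{\min}(\Sigma_h^{-1}\Sigma_{h'})\mid h\big]\ge e^{-C(\sqrt K+K)}.$$

*In particular, the same factor bounds $\mathbb E[v(h')\mid h]$ from below relative to $v(h)$, and $\mathbb E[\Sigma_{h'}\mid h]$ relative to $\Sigma_h$.*

Thus, once all gains are below a universal threshold, the error of every test decays at most polynomially in $ng$. This holds however steep the items are.

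We now turn to the MSE and distinguish two cases: one ability parameter, and several unknown parameters.

### 3.1. First Case: One Ability Parameter

Setting $N=1$ in Theorem 1 gives the guarantee for the Rasch model.

**Corollary 3.** *For $N=1$, the MSE after $\lceil Cn/\varepsilon\rceil$ greedy steps is at most $1+\varepsilon$ times the MSE of any $n$-item test with any estimator.*

This includes uncertain item difficulties. If the $d_i\sim\mathcal N(\bar d_i,\tau_i^2)$ are independent of each other and of $a$, then integrating them out gives the admissible items $\Phi((a-\bar d_i)/\sqrt{1+\tau_i^2})$.

We next determine the optimal error itself. Let $\mu$ be the prior density of $a$, let $\sigma_a^2$ be its variance, and absorb the loadings into the $F_i$. Define

$$\rho_i(a,a')=\sqrt{F_i(a)F_i(a')}+\sqrt{(1-F_i(a))(1-F_i(a'))}.$$

Let $\rho^{(n)}(a,a')$ be the product of the $\min\{n,Q\}$ smallest of these numbers. The next result is proved in Appendix C.

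**Theorem 4.** *Let*

$$B_n=4^{-n}\sigma_a^2+\iint|a-a'|\sqrt{\mu(a)\mu(a')}\;\rho^{(n)}(a,a')\,da\,da'.$$

*Then $V_n^*\ge cB_n$, and $V_t\le CB_n$ for all $t\ge Cn$.*

The first term is the limit of binary search. The second is a two-point integral in the spirit of Ziv and Zakai (1969), in which every pair of abilities receives the $n$ items that separate it best.

**Remark 2.** Theorem 4 gives a data-independent guideline for the test length. Let $n$ be the smallest positive integer with $B_n\le\eta<\sigma_a^2$. No shorter test attains an MSE of $c\eta$, and the greedy rule attains $C\eta$ with $\lceil Cn\rceil$ items.

### 3.2. Second Case: Several Unknown Parameters

For $N>1$, a small determinant does not imply a small error for each parameter. The following result, proved in Appendix D, compares the entire error covariance matrices.

**Theorem 5.** *Let $\mathbf x\sim\mathcal N(\bar{\mathbf x},\mathbf C_{\mathbf x})$, let $F_i(s)=\Phi(s-d_i)$, and put $\sigma^2=\max_i\mathbf w_i^T\mathbf C_{\mathbf x}\mathbf w_i$. For $\varepsilon\in(0,1]$, there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that every $n$-item test satisfies*

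$$\mathbb E\Sigma_{h_t}\preceq(1+\varepsilon)\,\mathbb E\Sigma_O$$

*whenever*

$$t\ge C_\varepsilon\Big(N^3\log(2N)\,n+N\min\{n,(2N)^{CN}\}\log(2+\sigma)\Big).$$

For fixed $N$ and $\varepsilon$, this length is $O(n+\log(2+\sigma))$. A single greedy test then matches, for every linear combination of the parameters, the $n$-item test designed for that combination alone.

## 4. Examples

### 4.1. Maximum Fisher Information

Consider (1) with $a\sim\mathcal N(0,\sigma^2)$. The bank has $m$ items of difficulty $0$ and one item at each of $\pm2\sigma$. Select items by Fisher information at the PM estimate, and let $\sigma\to\infty$ with $m$ fixed.

The first item has difficulty $0$. With probability tending to one, all responses to such items agree, and the estimate is then $(\pm\sqrt{2/\pi}+o(1))\sigma$. This is closer to $0$ than to $\pm2\sigma$, so the rule uses all $m$ central items first. Its MSE after $m$ items, divided by $\sigma^2$, tends to $1-2/\pi\approx0.363$.

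A two-item test asks one central item and then the outer item on the indicated side. With $\phi=\Phi'$, its normalized MSE tends to

$$1-2\left(\frac{(\phi(0)-\phi(2))^2}{\Phi(2)-1/2}+\frac{\phi(2)^2}{1-\Phi(2)}\right)\approx0.245.$$

Since $m$ is arbitrary, Corollary 3 fails for this rule with any constant.

### 4.2. The Number of Factors

**A factor $N$ is necessary in Theorem 1.** Let $N=2k$, with $k$ coordinates uniform on $[0,1]$ and $k$ standard normal coordinates, all independent. Each uniform coordinate has very steep probit items with thresholds $1-l/(k4^k)$, for $1\le l\le4^k$. Each normal coordinate has $k^2$ copies of the item $\Phi(\eta x_j)$, where $\eta^2=A/k\le1$ and $A$ is a large constant.

A step item with threshold $1-p$ has gain $3p(1-p)$. Hence, sufficiently steep items have gain at most $4/k$ until one of them is used.

During the first $t\le k^2/(100A)$ steps, some normal coordinate has received $t_j\le t/k$ items, so that $t_j\eta^2\le1/100$. Its posterior variance lies in $[0.99,1]$ by fact (F4) in Appendix A. Its posterior mode has modulus at most $t_j\eta$, and its mean is within $1$ of the mode. Its items therefore have gain at least $c\eta^2>4/k$. Thus, the greedy rule uses only normal coordinates, and $V_t\ge e^{-t\eta^2/N}V_0>0.99V_0$.

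A test with $n=3k$ items can ask the $k$ thresholds $1-1/k$, and then bisect $2k$ times a coordinate that exceeds its threshold. In the step limit, it succeeds with probability at least $1-1/e$ and then divides $v$ by at least $4$. Otherwise, $v$ does not increase. Hence $V_n^*\le0.6V_0$ for sufficiently steep items, and the greedy rule needs $cNn$ items even for $\varepsilon=1/2$.

**A factor $N$ is necessary in Theorem 5, for any rule.** Take a standard normal prior and $n$ copies of $\Phi(x_j/\sqrt n)$ for each $j$. By the L-MMSE formula of Lan et al. (2018), the $n$ items for coordinate $j$ give it an MSE of at most

$$1-\frac{\frac2\pi\frac n{n+1}}{1+(n-1)\frac2\pi\arcsin\frac1{n+1}}\le1-\frac1{2\pi}.$$

Any $t$-item test gives some coordinate at most $t/N$ items on average. By (F4) and Jensen's inequality, that coordinate has MSE at least $1/(1+t/(nN))$. Thus, $\varepsilon=1/10$ requires $t>nN/20$.

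## 5. Conclusions

The one-step L-MMSE error determines both how to select items and what any adaptive test can achieve. Under the Rasch model, planning ahead saves at most a constant factor in test length at any fixed relative tolerance. We have not optimized this constant, and our proofs do not give a practically small value. Open problems include the gaps in $N$ between Theorems 1 and 5 and the examples above, and items with a guessing parameter, whose likelihood is not log-concave.

## A. Proof of Theorem 1

We first collect the facts used in all appendices. A random variable is *standardized* if it has mean $0$ and variance $1$.

- **(F1)** Marginals and one-dimensional tail functions of log-concave densities are log-concave (Prékopa, 1973).
- **(F2)** A standardized log-concave $z$ has density at most $1$ and satisfies $P(\pm z\ge0)\ge1/e$ and $P(|z|>s)\le e^{1-s}$. A log-concave density on $\mathbb R^N$ with identity covariance is at most $(CN)^{N/2}$ (Lovász and Vempala, 2007, Section 5).
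- **(F3)** A log-concave density $\zeta$ on $\mathbb R$ with mean $0$ satisfies $\sup\zeta\le e\,\zeta(0)$ (Fradelizi, 1997).
- **(F4)** A density $e^{-U}$ with $\mathbf I\preceq\nabla^2U\preceq L\mathbf I$ has covariance between $L^{-1}\mathbf I$ and $\mathbf I$, by the Cramér–Rao and Brascamp–Lieb (1976) inequalities. This applies to probit posteriors because $0<-(\log\Phi)''<1$.

We also count steps as follows. Suppose that $R_t$ is nonincreasing and that $R_t-R_{t+1}\ge D(R_t)$ whenever $R_t>b$, where $D>0$ is nondecreasing. If $R_0>b$, then

$$R_t\le b\quad\text{after at most}\quad1+\int_b^{R_0}\frac{dR}{D(R)}\quad\text{steps},\tag{4}$$

because each step that ends above $b$ contributes at least $1$ to the integral.

**Comparison with another test.** Run the greedy rule and an $n$-item test on the same responses $Y_1,\dots,Y_Q$. Let $h$ be the greedy history at a stopping time. Given $h$, the union $h\cup O$ arises by adaptively adding at most $n$ items, so Theorem 2 applies to it. The law of total covariance gives

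$$\mathbb E[\Sigma_{h\cup O}\mid h]\preceq\Sigma_h,\qquad\mathbb E[\Sigma_{h\cup O}\mid O]\preceq\Sigma_O.\tag{5}$$

Take an optimal test, and put $W(h)=\mathbb E[v(h\cup O)\mid h]$ and $r(h)=\log(v(h)/W(h))$. Since $\det^{1/N}$ is concave and monotone, (5) gives $r\ge0$ and $\mathbb EW(h_t)\le V_n^*$. If $g(h)\le c_0$, Theorem 2 gives $K\ge c\min\{r,r^2\}$. Hence, in all cases,

$$g(h)\ge\min\Big\{c_0,\ \frac Nn\big(e^{c\min\{r,r^2\}/N}-1\big)\Big\}.\tag{6}$$

Let $R_t=\log(V_t/V_n^*)$. By (3),

$$R_t-R_{t+1}\ge\frac{\mathbb E[v(h_t)g(h_t)]}{NV_t}.\tag{7}$$

**The initial gap.** Fix any history and any item, and change coordinates so that $\Sigma_h=\mathbf I$. The likelier response has probability at least $1/2$ and leaves a posterior density of at most $2\mu_h$. By (F2), its marginal along each unit vector is bounded by $2$, and so has variance at least $1/48$. One step therefore divides $\mathbb Ev$ by at most $96$, and $R_0\le n\log96$.

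**First phase: $R_t>2$.** We have

$$\mathbb E[v;\ r<R_t/2]\le e^{R_t/2}V_n^*\le V_t/e.$$

Applying (6) on the complementary event, we obtain from (7) that

$$R_t-R_{t+1}\ge c\min\{1/N,\ (e^{cR_t/N}-1)/n\}.$$

By (4), this phase lasts at most

$$1+CNR_0+Cn\int_2^\infty\frac{dR}{e^{cR/N}-1}\le CnN\log(2N)$$

steps.

**Second phase: $0<R_t\le2$.** By (6), $g\ge(c/n)(1-W/v)^2$. The Cauchy–Schwarz inequality gives

$$\mathbb E[vg]\ge\frac cn\,\frac{(V_t-V_n^*)^2}{V_t}.$$

Thus $R_t-R_{t+1}\ge cR_t^2/(nN)$. By (4), we reach $R_t\le\log(1+\varepsilon)$ within $CnN/\varepsilon$ further steps. ∎

## B. Proof of Theorem 2

### B.1. A Correlation Inequality

Steep items act as hard constraints on $\mathbf x$. The next lemma shows that such constraints cost only a constant factor more than linear penalties. It plays the role that the inequality of Šidák (1967) plays for Gaussian measures. Fixing a barycenter in place of assuming symmetry is a known device (Szarek and Werner, 1999).

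**Lemma 6.** *Let $\mu$ be a log-concave density on $\mathbb R^N$ with mean $\mathbf 0$. Let $f:\mathbb R^N\to[0,\infty)$ be convex with $f(\mathbf 0)=0$. For finitely many nonzero linear forms $z_j=\mathbf u_j^T\mathbf x$ and numbers $t_j\ge1$, put*

$$\mathcal K=\{z_j\le t_j+1\text{ for all }j\},\qquad\lambda=\mathbb E_\mu f+\sum_j\mathbb E_\mu(z_j-t_j)_+.$$

*If $\lambda<\infty$, then for every $\mathbf b\in\mathbb R^N$,*

$$\int_{\mathcal K}e^{\mathbf b^T\mathbf x-f}\,d\mu\ge(1+2\lambda/N)^{-6N}.$$

*Proof.* We may add $\delta\|\mathbf x\|^2$ to $f$ and let $\delta\downarrow0$ at the end, so all exponential integrals below are finite. For $\beta\ge0$, define

$$f_\beta=f+2\sum_j(z_j-t_j)_++\beta\sum_j(z_j-t_j-1)_+,\qquad L(\beta)=-\log\min_{\mathbf b}\int e^{\mathbf b^T\mathbf x-f_\beta}d\mu.$$

The minimum is attained because $\mathbf 0$ is interior to the support of $\mu$. At the minimizer, the density $\nu_\beta\propto e^{\mathbf b^T\mathbf x-f_\beta}\mu$ is log-concave and has mean $\mathbf 0$. Every density $\nu$ with mean $\mathbf 0$ satisfies

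$$\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu f_\beta=L(\beta)+\mathrm{KL}(\nu\|\nu_\beta).\tag{8}$$

We first show that $L(\beta)\le eL(0)$. Fix $j$, write $t=t_j$, and let $\zeta$ be the density of $z_j$ under $\nu_\beta$. By (F1),

$$\zeta(s)=e^{-2(s-t)_+-\beta(s-t-1)_+}\,\tilde\zeta(s)$$

with $\tilde\zeta$ log-concave. By (F3), $\tilde\zeta(t)=\zeta(t)\le e\zeta(0)=e\tilde\zeta(0)$. As $t\ge1$, concavity implies that $e^{-s}\tilde\zeta(s)$ is nonincreasing on $[t,\infty)$. Hence $\zeta$ is nonincreasing there, and $\zeta(t+1+s)\le\zeta(t+1)e^{-(1+\beta)s}$ for $s\ge0$. It follows that

$$\mathbb E_{\nu_\beta}(z_j-t-1)_+\le\frac{\zeta(t+1)}{(1+\beta)^2}\le\frac{2\,\mathbb E_{\nu_\beta}(z_j-t)_+}{(1+\beta)^2}.$$

By (8), the numerators on the right sum over $j$ to at most $L(\beta)$. Using $\nu=\nu_\beta$ in (8) at a parameter $\beta'>\beta$ now gives

$$L(\beta')\le L(\beta)\Big(1+\frac{\beta'-\beta}{(1+\beta)^2}\Big).$$

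Iterating over finer and finer partitions yields $L(\beta)\le L(0)\exp\int_0^\beta(1+s)^{-2}ds\le eL(0)$.

To bound $L(0)$, let $\mu^\theta$ be the law of $\theta\mathbf x$, where $\mathbf x\sim\mu$ and $0<\theta\le1$. Jensen's inequality gives $\log\mu(\mathbf 0)\ge\mathbb E\log\mu(\mathbf x)$. By concavity, $\mathbb E\log\mu(\theta\mathbf x)\ge\mathbb E\log\mu(\mathbf x)$, and therefore

$$\mathrm{KL}(\mu^\theta\|\mu)\le N\log(1/\theta).\tag{9}$$

Convexity gives $\mathbb Ef_0(\theta\mathbf x)\le2\theta\lambda$. With $\theta=1/(1+2\lambda/N)$, (8) yields $L(0)\le2N\log(1+2\lambda/N)$.

Finally, $\int e^{\mathbf b^T\mathbf x-f_\beta}d\mu\ge e^{-eL(0)}$ for all $\mathbf b$ and $\beta$. Let $\beta\to\infty$ by dominated convergence, and use $f_0\ge f$ and $2e<6$. ∎

### B.2. Items with Small Gain

Let $z$ be standardized and log-concave, and let $F$ be admissible. Put

$$p=\mathbb EF(z),\qquad\kappa=\mathbb E[zF(z)],\qquad\gamma=\frac{\kappa^2}{p(1-p)},\qquad G=-\log(1-F).$$

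Replacing $z$ by $-z$ and $F(s)$ by $1-F(-s)$ exchanges the two responses. We may therefore assume that $p\le1/2$. Note that $\kappa^2/p\le\gamma$. The function $F$ is differentiable, because concavity of $\log F$ and convexity of $G$ order its one-sided derivatives in opposite ways.

Let $J_\alpha$ be the interval between the $\alpha$ and $1-\alpha$ quantiles of $z$. By (F2), $J_{1/5}\supseteq[-1/8,1/8]$. Define $\rho(s,s')$ from $F$ as in Section 3.1.

**Lemma 7.** *If $0<\alpha\le1/5$ and $\gamma\le c\alpha^2$, then for all $s,s'\in J_\alpha$,*

$$|F(s)-p|\le\frac{C\kappa}\alpha,\qquad F(s)\le0.6,\qquad F'(s)\le\frac{C\kappa}{\alpha^2},\qquad1-\rho(s,s')\le\frac{C\gamma}{\alpha^3}|s-s'|.$$

*Proof.* Write $J_{\alpha/2}=[s_-,s_+]$. By monotonicity,

$$\kappa=\mathbb E\big[|z|\,|F(z)-F(0)|\big]\ge\frac\alpha{16}\big(F(s_+)-F(s_-)\big).$$

Splitting at $|z|=1/8$ gives $\mathbb E|F(z)-F(0)|\le16\kappa/\alpha+8\kappa$. Since $\kappa\le\sqrt\gamma$, the first two claims follow on all of $J_{\alpha/2}$.

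For $s\in J_\alpha$, (F2) gives $s_+-s\ge\alpha/2$. Convexity of $G$ then gives $F'(s)\le G'(s)\le2(G(s_+)-G(s))/\alpha\le C\kappa/\alpha^2$.

For $s<s'$, let $\Delta=F(s')-F(s)$. Since $F\le0.6$ at both points, $1-\rho\le\Delta^2/F(s')$. We also have $p\le F(s')+C\kappa/\alpha$ and $\Delta\le\min\{F(s'),16\kappa/\alpha\}$, so that $p\Delta\le C\kappa F(s')/\alpha$. Thus $1-\rho\le C\kappa\Delta/(\alpha p)$, and the derivative bound finishes the proof. ∎

The next lemma puts each log-likelihood into the form required by Lemma 6. Write $F_+=F$, $F_-=1-F$, and $\ell_y(s)=\log(F_y(0)/F_y(s))$ for $y=\pm$.

**Lemma 8.** *Suppose that $\gamma\le c$. For each $y$, there are $b_y\in\mathbb R$, a finite convex $f_y\ge0$ with $f_y(0)=0$, and a finite set $\mathcal W_y$ of pairs $(u,t)$ with $u\ne0$ and $t\ge1$, such that*

$$\ell_y(s)\le b_ys+f_y(s)\quad\text{whenever }us\le t+1\text{ for all }(u,t)\in\mathcal W_y.$$

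*Moreover, the costs $\lambda_y=\mathbb Ef_y(z)+\sum_{\mathcal W_y}\mathbb E(uz-t)_+$ satisfy $\sum_yF_y(0)\lambda_y\le C\gamma$.*

*Proof.* Put $q=F(0)$ and $S=F'(0)/q$. If $S=0$, admissibility forces $F$ to be constant, and the claim is trivial. Lemma 7 gives $q\le0.6$, $qS\le C\kappa$, and $p\le q+C\kappa$. Hence

$$q\min\{S,S^2\}\le\frac{C\kappa^2}{\max\{\kappa,q\}}\le C\gamma.\tag{10}$$

Concavity of $\log F$ gives $F(s)\le qe^{Ss}$. For $s\le0$, convexity of $G$ gives $q-F(s)\le G'(0)|s|\le3qS|s|$. Thus, for $|Ss|\le1/6$, we have $|F(s)-q|\le3qS|s|$ and $q/2\le F(s)\le0.9$.

The functions $\tilde\ell_y(s)=\ell_y(s)-\ell_y'(0)s$ are nonnegative by convexity. Their weighted sum is the KL divergence between two Bernoulli laws, which is at most the $\chi^2$ divergence. Therefore,

$$q\tilde\ell_+(s)+(1-q)\tilde\ell_-(s)\le\frac{(F(s)-q)^2}{F(s)(1-F(s))}\le CqS^2s^2\qquad(|Ss|\le1/6).\tag{11}$$

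*Response $+$.* Take $b_+=\ell_+'(0)$, $f_+(s)=C(\sqrt{1+S^2s^2}-1)$, and $\mathcal W_+=\{(\pm12S,1)\}$. The constraints say that $|Ss|\le1/6$, so (11) gives the required inequality. Both $f_+(s)$ and $(12S|s|-1)_+$ are at most $C\min\{S|s|,S^2s^2\}$. By (10), $q\lambda_+\le C\gamma$.

*Response $-$, with $S\le1/2$.* Take $b_-=\ell_-'(0)$, $f_-(s)=CqS^2s^2e^{S|s|}$, and the single pair $u=6S$, $t=6\log(0.9/q)-1\ge1$. The constraint says that $qe^{Ss}\le0.9$. Under it, $\tilde\ell_-\le f_-$ holds in each of three ranges:

- For $|Ss|\le1/6$, it follows from (11).
- For $Ss<-1/6$, it follows from $\tilde\ell_-(s)\le G'(0)|s|\le3qS|s|$.
- For $Ss>1/6$, it follows from $\tilde\ell_-(s)\le G(s)\le10F(s)\le10qe^{Ss}$.

If $us>t$, then $Ss>1/6$ and $qe^{Ss}>3/4$. Hence $(us-t)_+\le48qS^2s^2e^{S|s|}$ for all $s$. By (F2) and (10), $\lambda_-\le CqS^2\,\mathbb E[z^2e^{|z|/2}]\le C\gamma$.

*Response $-$, with $S>1/2$.* Now $q\le C\kappa$, so $p\le C\kappa$ and $p\le C\kappa^2/p\le C\gamma$. In particular, $16p\le1/e$. Define $\theta_1>\dots>\theta_4\ge0$ by $P(z>\theta_k)=2^kp$, and put

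$$H_k(s)=\frac{(s-\theta_{k+1})_+}{\theta_k-\theta_{k+1}},\qquad k=1,2.$$

Log-concavity of the tail gives $P(H_k(z)>r)\le2^{k+1-r}p$ for $r\ge1$, so $\mathbb EH_k(z)\le Cp$. It also gives $\theta_2-\theta_3\le\theta_3-\theta_4\le\theta_3$. Thus $H_2(s)=(us-t)_+$ with $t\ge1$. We take this single pair, whose constraint is $s\le\theta_2$.

Let $b_-=0$. Let $f_-$ equal $0$ on $(-\infty,0]$, equal $G-G(0)$ on $[0,\theta_2]$, and equal $G(\theta_2)-G(0)+H_1$ beyond. Markov's inequality gives $F(\theta_1)\le1/2$, so $G'(\theta_2)\le(\log2)/(\theta_1-\theta_2)$. Hence $f_-$ is convex. It dominates $\ell_-$ on $s\le\theta_2$, and $f_-\le2F+H_1$. Thus $\lambda_-\le Cp\le C\gamma$. ∎

### B.3. Completing the Proof

Treat $\mu=\mu_h$ as the prior, and change coordinates so that it has mean $\mathbf 0$ and covariance $\mathbf I$. Let $O$ denote the added history, with posterior $\mu_O$. Each item is an admissible function of the standardized variable $z_i=\mathbf w_i^T\mathbf x/\|\mathbf w_i\|$. By Cauchy–Schwarz, its parameter $\gamma_i$ is at most $g_i(h)\le g$.

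Let $A_O=\int\sqrt{\mu\mu_O}$, and let $P_0$ be the law of $O$ when $\mathbf x=\mathbf 0$. Bayes' rule gives

$$\mathbb EA_O^2=\sum_O\Big(\int\sqrt{P(O\mid\mathbf x)}\,d\mu\Big)^2=\mathbb E_{P_0}\Big(\int e^{-\frac12\sum_{(i,y)\in O}\ell_{i,y}(z_i)}\,d\mu\Big)^2.$$

The negative logarithm of this quantity is the information of order $1/2$ of Sibson (1969).

For fixed $O$, apply Lemma 6 with the sum of the functions $f_{i,y}$ and with all the constraints from Lemma 8. The inner integral is at least $(1+2\lambda(O)/N)^{-6N}$, where $\lambda(O)=\sum_{(i,y)\in O}\lambda_{i,y}$. Under $P_0$, each step adds at most $Cg$ to $\lambda(O)$ in conditional expectation. Jensen's inequality gives

$$\mathbb EA_O^2\ge(1+Cng/N)^{-12N}\ge e^{-CK}.\tag{12}$$

It remains to pass from $A_O$ to the covariance. Let $\zeta$ and $\zeta'$ be the marginals of $\mu$ and $\mu_O$ along a unit vector, so that $\int\sqrt{\zeta\zeta'}\ge A_O$. Let $\zeta'$ have mean $m$ and variance $\tau^2$. Cauchy–Schwarz with the weight $1+(s-m)^2/\tau^2$, together with $\zeta\le1$, gives $A_O^2\le2\pi\tau$.

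For a second bound, put $Z=\zeta\otimes\zeta$, $Z'=\zeta'\otimes\zeta'$, and $k(s,s')=(s-s')^2/2$. Since $\int k^2Z\le C$ by (F2),

$$1-\tau^2=\int k(Z-Z')\le2\int k\sqrt Z\,(\sqrt Z-\sqrt{Z'})\le C\sqrt{1-A_O^2}.$$

Both bounds hold in every direction, so

$$\lambda_{\min}(\Sigma_O)\ge\max\Big\{cA_O^4,\ 1-C\sqrt{1-A_O^2}\Big\}.$$

The right side is convex and increasing in $A_O^2$. By (12), $\mathbb E\lambda_{\min}(\Sigma_O)\ge\max\{ce^{-CK},1-C\sqrt K\}$. Use the second term when $K$ is below a small constant, and the first otherwise. ∎

## C. Proof of Theorem 4

For any test and any two parameter values,

$$\sqrt{P(O\mid a)P(O\mid a')}=\tilde P(O)\prod_{i\in O}\rho_i(a,a').\tag{13}$$

Here, $\tilde P$ is the law of $O$ when the responses are independent with probabilities $\sqrt{F_{i,y}(a)F_{i,y}(a')}/\rho_i(a,a')$. The same identity holds for vector parameters.

**Lower bound.** For a standardized log-concave density $\zeta$, Cauchy–Schwarz and (F2) give $\int(1+|s|)\sqrt\zeta\le C$. After rescaling,

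$$\iint|a-a'|\sqrt{\mu_O(a)\mu_O(a')}\,da\,da'\le Cv(O).$$

Take expectations and use (13), in which the product is at least $\rho^{(n)}$. This bounds the integral in $B_n$ by $CV_n^*$.

Furthermore, the PM estimate $\hat a$ takes at most $2^n$ values, and $\mu\le1/\sigma_a$. Hence $P(|a-\hat a|\le2^{-n}\sigma_a/4)\le1/2$, and $V_n^*\ge4^{-n}\sigma_a^2/32$.

**Upper bound.** Let $\rho_h^{(n)}$ be defined like $\rho^{(n)}$, using only the items outside $h$. Put

$$W(h)=\iint|a-a'|\sqrt{\mu_h(a)\mu_h(a')}\,\rho_h^{(n)}(a,a')\,da\,da'.$$

The product $\rho_h^{(n)}\prod_{i\in h}\rho_i$ contains all factors of $\rho^{(n)}$. Thus (13) gives $\mathbb EW(h_t)\le B_n$.

Suppose that $g(h)$ is below a small universal constant, and standardize the posterior. By Chebyshev's inequality, each of $[1/8,3]$ and $[-3,-1/8]$ has probability at least $1/5-1/9$. By log-concavity, the density is at least $c$ on $[-1/8,1/8]$. For $s,s'$ in this interval with $|s-s'|\le c/(1+ng(h))$, Lemma 7 gives $\rho_h^{(n)}\ge1/2$. Integrating over these pairs yields

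$$W(h)\ge\frac{c\,v(h)}{(1+ng(h))^2}.$$

Now put $R_t=\log(V_t/B_n)$, so that $R_0\le n\log4$. As in the first phase of Appendix A, the event $v/W\ge e^{R_t/2}$ carries at least half of $V_t$ when $R_t\ge C$. By (7),

$$R_t-R_{t+1}\ge c\min\{1,e^{R_t/4}/n\}\qquad(R_t\ge C).$$

By (4), $R_t\le C$ after $Cn$ steps. ∎

## D. Proof of Theorem 5

Theorem 2 controls expectations. We also need a bound that holds with high probability, for which we require a smaller gain.

**Lemma 9.** *There is a number $g_0=g_0(N)$ with $(2N)^{-CN}\le g_0\le c_0$ and the following property. If $g(h)\le g\le g_0$, and $h'$ adaptively adds at most $m$ items to $h$, where $mg\ge1$, then*

$$P\big(v(h')\le g_0(mg)^{-2}v(h)\mid h\big)\le0.1.$$

*Proof.* Normalize $\mu=\mu_h$ as in Appendix B.3. Let $\mathcal D$ be the set of points $\mathbf x$ such that every closed half-space containing $\mathbf x$ has measure at least $\alpha=(CN)^{-N}$. We first show that $\mu(\mathcal D)\ge0.99$.

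The inequality $\sqrt{\mu(\mathbf x)\mu(\mathbf x')}\le\mu((\mathbf x+\mathbf x')/2)$ gives $\int\sqrt{\mu\sup\mu}\le2^N$. Hence, for $\delta=c4^{-N}$, the event $\mu(\mathbf x)\ge\delta\sup\mu$ has probability at least $0.995$. Fix such an $\mathbf x$ and let $\theta=1-c/N$. A half-space $H$ containing $\theta\mathbf x$ contains $\theta\mathbf x+(1-\theta)H_0$, where $H_0$ is the translate of $H$ whose boundary passes through $\mathbf 0$. Therefore,

$$\mu(H)\ge(1-\theta)^N\int_{H_0}\mu(\mathbf x)^\theta\mu(\mathbf y)^{1-\theta}\,d\mathbf y\ge(1-\theta)^N\delta/e\ge\alpha.$$

Thus $\mu^\theta(\mathcal D)\ge0.995$. By (9) and Pinsker's inequality, $\mu(\mathcal D)\ge0.99$.

The set $\mathcal D\cap\{\|\mathbf x\|\le10\sqrt N\}$ has measure at least $0.98$. Partition it into at most $(C\sqrt N/r)^N$ cells of diameter at most $r=c\alpha^3/(mg)$. On $\mathcal D$, each $z_i$ lies in its interval $J_\alpha$. By Lemma 7 and (13), the laws of $h'$ at two points of one cell have affinity at least $1-Cmgr/\alpha^3$. Their total variation distance is therefore at most $0.01$.

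Let $\mathcal E(h')$ be the ellipsoid of squared Mahalanobis radius $2N$ around the posterior mean. Its posterior probability is at least $1/2$. Its volume is at most $(Cv(h'))^{N/2}$, so $\mu(\mathcal E(h'))\le(CNv(h'))^{N/2}$ by (F2). Replacing the law of $h'$ on each cell by its law at one point of that cell gives, for any $s>0$,

$$\tfrac12P(v(h')\le s)\le P\big(v(h')\le s,\ \mathbf x\in\mathcal E(h')\big)\le0.03+(C\sqrt N/r)^N(CNs)^{N/2}.$$

For $s=cr^2/N^2$, the last term is at most $0.02$. We may thus take $g_0=c\alpha^6/N^2$, which also meets the hypothesis of Lemma 7. ∎

Call a greedy step *slow* if its gain is at most $g_0$.

**Lemma 10.** *Let $\Lambda=CN^2\log(2N)$. For every $\delta>0$ and from any history, the expected number of slow steps before the gain is at most $\delta$ does not exceed $8\Lambda/\delta$.*

*Proof.* Let $T(\delta)$ be the maximum of this expectation over all histories. It is finite, and $T(g_0)=0$.

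Start from a history $h$ with $g(h)\le g\le g_0$. Run the rule for $m=\lceil\Lambda/g\rceil$ steps, stopping if the gain becomes at most $g/2$. Let $h'$ be the resulting history, and let $\mathcal F$ be the event that the gain stays above $g/2$. By (3), $\mathbb E[v(h');\mathcal F]\le v(h)e^{-mg/(2N)}$. Lemma 9 and Markov's inequality give

$$P(\mathcal F)\le0.1+g_0^{-1}(mg)^2e^{-mg/(2N)}\le1/4$$

if the constant in $\Lambda$ is large. Restarting on $\mathcal F$ yields

$$T(g/2)\le T(g)+2\Lambda/g+T(g/2)/4.$$

By induction, $T(g)\le4\Lambda/g$ for $g=2^{-j}g_0$. The claim follows by monotonicity. ∎

We now prove the theorem. The rule is affine invariant, so assume that $\mathbf C_{\mathbf x}=\mathbf I$. Fix a unit vector $\mathbf u$ and an $n$-item test. Put $s(h)=\mathbf u^T\Sigma_h\mathbf u$ and $M=\mathbb Es(O)$. The process $s(h_t)$ is a supermartingale. By (F4),

$$(1+t\sigma^2)^{-1}\mathbf I\preceq\Sigma_{h_t}\preceq\mathbf I,\qquad M\ge(1+n\sigma^2)^{-1}.\tag{14}$$

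**Blocks.** For a large integer $L$, divide the greedy run into consecutive blocks, numbered $k=L,L-1,\dots,0$. Put

$$\delta_k=\min\{c_0,\ c\varepsilon^2e^{ck/N}/n\},\qquad m_k=\lceil C\Lambda/(\varepsilon^2\delta_k)\rceil.$$

Block $k$ ends as soon as the gain is at most $\delta_k$, which we call a success, or once it contains $m_k$ slow steps. A block may be empty. Let $S_k$ be the expectation of $s$ at its end, and let $S_{L+1}=1$.

We have $N\log(1+n\delta_k/N)\le c(k+\varepsilon^2)$. For small enough $c$, Theorem 2 and (5) show that the success event contributes at most $(1+\varepsilon/4)M$ to $S_0$, and at most $2^{k+1}M$ to $S_k$ for $k\ge1$.

Given the history $h$ at the start of a block, its failure event $\mathcal F$ has probability at most $c\varepsilon^2$, by Lemma 10. The history $h'$ at the end of the block determines $\mathcal F$. Writing $\bar{\mathbf x}_h$ for the posterior mean, Cauchy–Schwarz and (F2) give

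$$\mathbb E[s(h');\mathcal F\mid h]\le\mathbb E\big[(\mathbf u^T(\mathbf x-\bar{\mathbf x}_h))^2;\mathcal F\mid h\big]\le Cs(h)\sqrt{P(\mathcal F\mid h)}\le\frac\varepsilon{32}s(h).$$

Failure thus contributes at most $(\varepsilon/32)S_{k+1}$ to $S_k$. For large $L$, iteration yields

$$S_0\le\Big(1+\frac\varepsilon4+\sum_{k\ge1}2^{k+1}\Big(\frac\varepsilon{32}\Big)^k\Big)M+\Big(\frac\varepsilon{32}\Big)^{L+1}\le\Big(1+\frac\varepsilon2\Big)M.$$

**Length.** A block with $\delta_k\ge g_0$ contains no slow steps. Summing $m_k$ over the other blocks, the total number of slow steps is at most $t_1=\lceil C\varepsilon^{-4}\Lambda Nn\rceil$, regardless of $L$. Every other step in a block has gain above $g_1=\max\{g_0,\delta_0\}$.

Let $\tau$ be the end of block $0$, and let $t=t_1+t_2$. If $\tau>t$, then at least $t_2$ of the first $t$ steps have gain above $g_1$. By (3), the process $v(h_t)\exp(\sum_{j<t}g(h_j)/N)$ is a supermartingale. Together with (14), this gives $P(\tau>t)\le(1+t\sigma^2)e^{-t_2g_1/N}$. Therefore,

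$$\mathbb Es(h_t)\le S_0+P(\tau>t)\le\Big(1+\frac\varepsilon2+(1+n\sigma^2)(1+t\sigma^2)e^{-t_2g_1/N}\Big)M.$$

Put $b=\min\{n,1/g_0\}$, so that $1/g_1\le C\varepsilon^{-2}b$. The right side is at most $(1+\varepsilon)M$ for

$$t_2=\big\lceil C_\varepsilon Nb\log\big(2nN(2+\sigma)\big)\big\rceil.$$

Finally, $b\log(2n)\le Cn\log(2/g_0)\le CnN\log(2N)$. Hence $t_1+t_2$ is within the stated bound. It does not depend on $\mathbf u$ or on the test, and further steps cannot increase $\mathbb Es(h_t)$. ∎

## References

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

Chang, H.-H. and Ying, Z. A global information approach to computerized adaptive testing. *Appl. Psychol. Meas.*, 20, 1996.

Chang, H.-H. and Ying, Z. Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. *Ann. Statist.*, 37, 2009.

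Chen, Y., Hassani, S. H., Karbasi, A., and Krause, A. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.

Dasgupta, S. Analysis of a greedy active learning strategy. *NIPS*, 2004.

Fradelizi, M. Sections of convex bodies through their centroid. *Arch. Math.*, 69, 1997.

Golovin, D., Krause, A., and Ray, D. Near-optimal Bayesian active learning with noisy observations. *NIPS*, 2010.

Kipnis, A. and Duchi, J. C. Mean estimation from adaptive one-bit measurements. arXiv:1708.00952, 2017.

Lan, A. S., Chiang, M., and Studer, C. An estimation and analysis framework for the Rasch model. *ICML*, 2018.

Lee, S. and Li, X. On the asymptotics of item selection in multidimensional computerized adaptive testing. arXiv:2608.00201, 2026.

Li, J., Gibbons, R., and Ročková, V. Deep computerized adaptive testing. arXiv:2502.19275, 2025.

Lord, F. M. *Applications of Item Response Theory to Practical Testing Problems*. Erlbaum, 1980.

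Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

Mussmann, S. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

Owen, R. J. A Bayesian sequential procedure for quantal response in the context of adaptive mental testing. *J. Amer. Statist. Assoc.*, 70, 1975.

Paninski, L. Asymptotic theory of information-theoretic experimental design. *Neural Comput.*, 17, 2005.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

Rasch, G. *Probabilistic Models for Some Intelligence and Attainment Tests*. Danish Institute for Educational Research, 1960.

Segall, D. O. Multidimensional adaptive testing. *Psychometrika*, 61, 1996.

Sibson, R. Information radius. *Z. Wahrsch. Verw. Gebiete*, 14, 1969.

Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

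Szarek, S. J. and Werner, E. A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.*, 68, 1999.

van der Linden, W. J. Bayesian item selection criteria for adaptive testing. *Psychometrika*, 63, 1998.

Zhou, Y., Price, E., and Nguyen, T. Near-polynomially competitive active logistic regression. *AISTATS*, 2025. arXiv:2503.05981.

Ziv, J. and Zakai, M. Some lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory*, 15, 1969.
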